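\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cL}{\mathcal L}
\newcommand{\xs}{x^\star}
\newcommand{\as}{a^\star}
\newcommand{\Fs}{F^\star}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Root-Exponential Convergence of Hierarchical Regularization for Generalized Nash Equilibrium Seeking with Nonlinear Shared Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
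\maketitle

\begin{abstract}
We consider variational generalized Nash equilibria (v-GNE) of strongly monotone games with nonlinear convex shared constraints. Tatarenko, Latafat, and Bemporad recently gave a distributed scheme without dual variables whose squared distance to the v-GNE is $O(1/t)$ after $t$ rounds. We show that an iteration with the same information, memory, and cost converges at the rate $\exp(-c\sqrt t)$ if it takes one long step each time the iteration counter reaches a perfect square. Beyond their hypotheses on the game, this requires only locally Lipschitz constraint gradients and polyhedral or smooth local sets. Neither linear independence nor strict complementarity is needed. The exponent $1/2$ is sharp, in the sense that no predetermined stepsizes improve it even for the centralized iteration. Under their hypotheses alone, a distributed variant with momentum attains $O(1/t^2)$. On a path of $N$ agents we prove a matching lower bound $\Omega(N^2/t^2)$ for all deterministic methods that access the local sets through projections.
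\end{abstract}

\begin{IEEEkeywords}
Generalized Nash equilibrium, hierarchical variational inequality, distributed algorithms, long steps, lower bounds
\end{IEEEkeywords}

\section{Introduction}

In a generalized Nash equilibrium problem, every agent minimizes its own cost, and the agents must jointly respect a set of shared constraints~\cite{FK}. Capacity limits in power, traffic, and communication networks give rise to such constraints, often in nonlinear form. The usual solution concept is the variational equilibrium (v-GNE), which solves a variational inequality (VI) on the joint feasible set. In a large network an agent typically has only \emph{partial-decision information}: it does not observe the other actions and must estimate them from the messages of its neighbors.

Most distributed methods treat the shared constraints with Lagrange multipliers. For affine constraints and partial-decision information, such methods were developed in~\cite{Pavel,BBG}. Linear rates are known under full-rank conditions on the constraints~\cite{MengLi,FranciBianchi}. The recent work~\cite{LPAL} studies a primal--dual method for nonlinear constraints when all actions are observed. Multiplier updates can be avoided by solving a quadratic program at each iteration~\cite{ZHM}, or by penalization. Accelerated penalty methods need $\tilde O(\epsilon^{-1/2})$ centralized iterations for strongly monotone games with affine constraints~\cite{JLZ}, and for strongly convex bilevel minimization under quadratic growth~\cite{CSJW}.

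Our starting point is the work of Tatarenko, Latafat, and Bemporad~\cite{TLB}. They write the v-GNE problem as a hierarchical VI whose lower level minimizes a smooth penalty, and they solve it by projected steps with vanishing regularization. Under a local error bound, the squared distance to the v-GNE is $O(t^{-2/3})$ for their centralized scheme, and $O(1/t)$ if the bound is global. Their main result \cite[Thm.~3]{TLB} is the rate $O(1/t)$ for a distributed scheme with bounded action sets and partial-decision information. To our knowledge, this is the best available guarantee for a multiplier-free method in that setting. Recent methods for general monotone hierarchical VIs also have polynomial rates; see~\cite{BCCH} and its references.

A polynomial rate may seem inherent in regularization. A regularization parameter $\varepsilon$ biases the solution, and it also limits the contraction per step to a factor $1-O(\varepsilon)$. We show that the second effect can be removed by rare steps of length proportional to $1/\varepsilon$. Alternating short and long steps is an old idea. It appears in the ravine method~\cite{GT} and in projective integration of stiff equations~\cite{GK}. It has been analyzed for sums of functions acting on orthogonal subspaces~\cite{BSLS} and for smooth functions with quartic growth~\cite{DDJ}. Those analyses do not cover our problem, where the operator is not a gradient, the iterates are projected, and the set of violated constraints may change infinitely often. We replace the smooth ravine by the solution set of a piecewise quadratic limit problem.

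We obtain the following results.
\begin{itemize}
\item With long steps, hierarchical regularization converges at the rate $\exp(-c\sqrt t)$, both centrally (Corollary~\ref{cor:central}) and over a network (Theorem~\ref{th:main}(i)). The number of rounds needed for squared error $\epsilon$ thus drops from $O(1/\epsilon)$ to $O(\log^2(1/\epsilon))$. We add a smoothness assumption to those of~\cite{TLB}, but no nondegeneracy condition.
\item No predetermined stepsizes give the centralized iteration a rate $\exp(-\omega(\sqrt t))$ (Theorem~\ref{th:sharp}).
\item With no assumption beyond those of \cite[Thm.~3]{TLB}, a distributed primal scheme with momentum converges at the rate $O(1/t^2)$ (Theorem~\ref{th:main}(ii)). This exponent corresponds to the centralized complexities of~\cite{JLZ,CSJW}. Here it is obtained without logarithms, for nonpotential games with nonlinear constraints and partial-decision information.
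\item On path graphs the last bound is optimal in the number of rounds, the number of agents, and the error bound constant (Theorem~\ref{th:lower}). The lower bound also applies to primal--dual methods.
\end{itemize}

Section~\ref{sec:problem} describes the game. Section~\ref{sec:HVI} recalls the hierarchical reformulation and introduces the limit problem. Sections~\ref{sec:central} and~\ref{sec:distr} treat the centralized and distributed schemes. Three auxiliary lemmas are proved in the Appendix.

\subsection{Notation}
Let $[N]=\{1,\dots,N\}$, let $[u^1,\dots,u^N]$ be a stacked column vector, and let $[u]_+$ be the componentwise positive part. Norms are Euclidean or spectral. For a closed convex set $X$, the symbols $\Pi_X$ and $\mathcal N_X$ denote the projection and the normal cone. We use two standard inequalities. If $x^+=\Pi_X[x-h]$ and $u\in X$, then
\begin{equation}\label{eq:proj}
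\|x^+-u\|^2\le\|x-u\|^2-\|x^+-x\|^2-2\ip{h}{x^+-u}.
\end{equation}
If $\phi$ is convex, $\nabla\phi$ is $L$-Lipschitz on $X$, and $x,x^+,u\in X$, then
\begin{equation}\label{eq:desc}
\ip{\nabla\phi(x)}{x^+-u}\ge\phi(x^+)-\phi(u)-\tfrac L2\|x^+-x\|^2 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

There are $N\ge2$ players. Player $i$ chooses $a^i\in\cA^i\subseteq\R^{d_i}$ and has the cost $J^i(a)$, where $a=[a^1,\dots,a^N]\in\R^D$. Put $\cA=\prod_i\cA^i$, let $\cC=\{a:g(a)\le0\}$ with $g:\R^D\to\R^m$ be the shared constraint set, and let $S=\cA\cap\cC$. The pseudo-gradient is $M=[M^1,\dots,M^N]$ with $M^i=\nabla_{a^i}J^i$. The first three assumptions are those of~\cite{TLB}.

\begin{assumption}\label{as:convex}
Each $J^i$ is continuously differentiable on $\R^D$ and convex in $a^i$. Each $\cA^i$ is closed and convex, each $g_j$ is convex and continuously differentiable, and $S\ne\emptyset$.
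\end{assumption}

\begin{assumption}\label{as:mon}
On $\cA$, the mapping $M$ is $\mu$-strongly monotone and $L_M$-Lipschitz, with $L_M\ge\mu>0$.
\end{assumption}

\begin{assumption}\label{as:eb}
For each bounded $B\subset\R^D$ there is $\kappa_B$ with $\dist(a,S)\le\kappa_B\|[g(a)]_+\|$ on $\cA\cap B$.
\end{assumption}

Assumption~\ref{as:eb} follows from Slater's condition, and it also holds for affine $g$ and polyhedral $\cA$~\cite{TLB}.

\begin{definition}
A v-GNE is a point $\as\in S$ with $\ip{M(\as)}{a-\as}\ge0$ for all $a\in S$.
\end{definition}

Under Assumptions~\ref{as:convex} and~\ref{as:mon} there is exactly one v-GNE~\cite{FP}. Testing the VI at $\Pi_S(a)$ and using Assumption~\ref{as:eb} gives
\begin{equation}\label{eq:VIeb}
\ip{M(\as)}{a-\as}\ge-\kappa_B\|M(\as)\|\,\|[g(a)]_+\|,\qquad a\in\cA\cap B.
\end{equation}

\section{Hierarchical VI Reformulation and Its Limit Problem}\label{sec:HVI}

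Following~\cite{TLB}, fix a convex, nondecreasing, continuously differentiable profile $\psi$ on $[0,\infty)$ with $\psi(0)=\psi'(0)=0$ and $\psi(s)\ge c_\psi s\min\{s,S_0\}$ for some $c_\psi,S_0>0$. Define
\[
\Psi(a)=\sum_{j=1}^m\psi([g_j(a)]_+),\qquad P(a)=\nabla\Psi(a)=\sum_{j=1}^m\psi'([g_j(a)]_+)\nabla g_j(a).
\]
Then $\Psi$ is convex and $S=\operatorname{argmin}_\cA\Psi$, so $\as$ solves a VI over the solution set of a lower-level problem. Since $g$ is bounded on each bounded set $B$, there is $c_B>0$ with
\begin{equation}\label{eq:cB}
\Psi(a)\ge c_B\|[g(a)]_+\|^2,\qquad a\in B .
\end{equation}

\begin{assumption}\label{as:Lip}
The mapping $P$ is $L_P$-Lipschitz on $\cA$, with $L_P>0$.
\end{assumption}

This is also assumed in~\cite{TLB}. The next assumption is our only addition, and it is used only for the long-step schemes.

\begin{assumption}\label{as:reg}
The gradients $\nabla g_j$ are locally Lipschitz, and $\psi(s)=s^2/2$ for small $s$. Each $\cA^i$ is a Cartesian product of one or more sets of the following two kinds: polyhedra, and sets $\{h\le0\}$ where $h$ is a real-valued convex function with locally Lipschitz gradient and $\inf h<0$.
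\end{assumption}

\begin{remark}
The profile is a design choice, and the quadratic and Huber profiles both qualify. Boxes, simplices, balls, and ellipsoids are admissible local sets. In particular, Assumption~\ref{as:reg} holds in all experiments of~\cite{TLB}. The active constraint gradients may be linearly dependent, and the multipliers may be nonunique or vanish on active constraints.
\end{remark}

The following notion lets us treat the centralized and distributed problems together.

\begin{definition}\label{def:model}
Let $X\subseteq\R^n$ be closed and convex, $\xs\in X$, $F:X\to\R^n$, and $\Fs=F(\xs)$. Let $\Phi:\R^n\to[0,\infty)$ be convex and continuously differentiable. We call $(X,\Phi,F,\xs)$ a \emph{hierarchical model} with constants $L>0$, $L_F\ge\nu>0$, and $\Lambda\ge0$ if
\begin{enumerate}
\item[(i)] $\Phi(\xs)=0$ and $\nabla\Phi$ is $L$-Lipschitz on $X$;
\item[(ii)] $F$ is $L_F$-Lipschitz and $\ip{F(x)-\Fs}{x-\xs}\ge\nu\|x-\xs\|^2$ on $X$;
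\item[(iii)] $\ip{\Fs}{x-\xs}+\frac\nu2\|x-\xs\|^2\ge-\Lambda\sqrt{\Phi(x)}$ on $X$.
\end{enumerate}
The model is \emph{regular} if there are a polyhedral cone $\cT$, a matrix $K$, and a constant $C_0$ such that
\begin{align}
\|\Pi_X(\xs+v)-\xs-\Pi_\cT(v)\|&\le C_0\|v\|^2, && v\in\R^n,\label{eq:regX}\\
\|\nabla\Phi(x)-K^\top[K(x-\xs)]_+\|&\le C_0\|x-\xs\|^2, && x\in X.\label{eq:regP}
\end{align}
\end{definition}

\begin{lemma}\label{lem:central}
Under Assumptions~\ref{as:convex}--\ref{as:Lip}, $(\cA,\Psi,M,\as)$ is a hierarchical model with $L=L_P$, $L_F=L_M$, and $\nu=\mu$. It is regular if Assumption~\ref{as:reg} holds.
\end{lemma}

Consider a regular model and the regularized operator $G_\varepsilon=\nabla\Phi+\varepsilon F$. In the variable $w=(x-\xs)/\varepsilon$, the leading term of $G_\varepsilon(x)/\varepsilon$ is the gradient of
\[
f(w)=\tfrac12\|[Kw]_+\|^2+\ip{\Fs}{w}.
\]
The \emph{limit problem} is to minimize $f$ over $\cT$. It is used only in the analysis. We denote its solution set by $Y^\star$ and, for a fixed $\gamma\in(0,\frac1{2L}]$, put $U(w)=\Pi_\cT[w-\gamma\nabla f(w)]$.

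\begin{lemma}\label{lem:limit}
For a regular model, $X-\xs\subseteq\cT$ and $Y^\star\ne\emptyset$. For every $r>0$ there is $q\in(0,1)$ such that all $w\in\cT$ with $\|w\|\le r$ satisfy
\[
\dist(U(w),Y^\star)\le q\dist(w,Y^\star),\qquad\|U(w)-w\|\le\sqrt2\dist(w,Y^\star).
\]
\end{lemma}

Lemmas~\ref{lem:central} and~\ref{lem:limit} are proved in the Appendix. One point of $Y^\star$ yields an explicit Lipschitz curve that can stand in for the regularization path.

\begin{lemma}\label{lem:path}
For a regular model there are $\bar v\in\R^n$ and $r_0>0$ such that $u_\varepsilon=\Pi_X(\xs+\varepsilon\bar v)$ satisfies, for all $\varepsilon>0$ and $x\in X$,
\begin{equation}\label{eq:key}
\Phi(x)-\Phi(u_\varepsilon)+\varepsilon\ip{F(x)}{x-u_\varepsilon}\ge\frac{\varepsilon\nu}2\bigl(\|x-u_\varepsilon\|^2-r_0^2\varepsilon^2\bigr).
\end{equation}
Moreover, $\|u_\varepsilon-\xs\|\le\varepsilon\|\bar v\|$ and $\|u_\varepsilon-u_{\varepsilon'}\|\le|\varepsilon-\varepsilon'|\,\|\bar v\|$.
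\end{lemma}

\begin{proof}
Take $\bar w\in Y^\star$ and $\bar v=\bar w-\nabla f(\bar w)$, so that $\Pi_\cT(\bar v)=\bar w$. The last two claims follow from nonexpansiveness of $\Pi_X$. By~\eqref{eq:regX}, $u_\varepsilon=\xs+\varepsilon\bar w+O(\varepsilon^2)$. Hence the vector $\xi=\xs+\varepsilon\bar v-u_\varepsilon\in\mathcal N_X(u_\varepsilon)$ equals $-\varepsilon\nabla f(\bar w)+O(\varepsilon^2)$. By~\eqref{eq:regP},
\[
\nabla\Phi(u_\varepsilon)+\varepsilon\Fs=\varepsilon\nabla f(\bar w)+O(\varepsilon^2).
\]
These estimates are uniform in $\varepsilon>0$, so $\|\nabla\Phi(u_\varepsilon)+\varepsilon\Fs+\xi\|\le C\varepsilon^2$. Put $d=\|x-u_\varepsilon\|$. Convexity of $\Phi$ and $\ip{\xi}{x-u_\varepsilon}\le0$ give
\[
\Phi(x)-\Phi(u_\varepsilon)+\varepsilon\ip{\Fs}{x-u_\varepsilon}\ge-C\varepsilon^2d .
\]
With $b=\varepsilon\|\bar v\|$, Definition~\ref{def:model}(ii) gives
\[
\ip{F(x)-\Fs}{x-u_\varepsilon}\ge\nu\|x-\xs\|^2-L_Fb\|x-\xs\|\ge\nu(d^2-2bd)-L_Fb(d+b).
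\]
The left side of~\eqref{eq:key} is therefore at least $\varepsilon(\nu d^2-C'\varepsilon d-C'\varepsilon^2)$ for a constant $C'$. Young's inequality completes the proof.
\end{proof}

\section{Centralized Hierarchical Regularization Schemes}\label{sec:central}

The schemes of this section are stated for a hierarchical model. For the game, one takes $(X,\nabla\Phi,F)=(\cA,P,M)$, and the projection splits over the players.

\subsection{Long Steps}

Algorithm~\ref{alg:central} is the centralized iteration of~\cite{TLB} with different stepsizes. Its $k$-th \emph{cycle}, $k^2\le t<(k+1)^2$, consists of $2k$ short steps and one long step, all with the same $\varepsilon$. The short steps reduce the residual of the regularized VI to $O(\varepsilon^2)$. A step of length $\alpha/\varepsilon$ then moves the iterate by only $O(\alpha\varepsilon)$, and strong monotonicity turns this move into a fixed relative gain.

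\begin{algorithm}[ht]
\caption{Hierarchical regularization with long steps}\label{alg:central}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose $x(1)\in X$ and $\gamma,E,\alpha>0$. Put $\beta=\alpha\nu/8$.
\For{$t=1,2,\dots$}
\State Set
\begin{equation}\label{eq:schedule}
\varepsilon_t=E\,e^{-\beta(\lfloor\sqrt t\rfloor-1)},\qquad
\gamma_t=\begin{cases}\alpha/\varepsilon_t,&\text{if $t+1$ is a perfect square},\\ \gamma,&\text{otherwise.}\end{cases}
\end{equation}
\State Update $x(t+1)=\Pi_X\bigl[x(t)-\gamma_t\bigl(\nabla\Phi(x(t))+\varepsilon_tF(x(t))\bigr)\bigr]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:long}
Consider a regular hierarchical model. Let $0<\gamma\le\frac1{2L}$, $0<E\le\frac{\nu}{4\gamma L_F^2}$, and $d_0>0$. There are $\bar\alpha,C>0$ such that, for every $\alpha\in(0,\bar\alpha]$ and every $x(1)\in X$ with $\|x(1)-\xs\|\le d_0$, Algorithm~\ref{alg:central} satisfies
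\[
\|x(t)-\xs\|^2\le C\exp\bigl(-\tfrac{\alpha\nu}4\sqrt t\,\bigr),\qquad t\ge1 .
\]
\end{theorem}

\begin{proof}
Take $\bar v$, $r_0$, and $u_\varepsilon$ from Lemma~\ref{lem:path}. Put $r=\max\{2r_0,\|\bar v\|+d_0/E\}$, and let $q$ be the constant of Lemma~\ref{lem:limit} for the radius $2r$. Assume that $\alpha\nu\le1$ and $e^{-\beta}\ge q$. A third restriction on $\alpha$ is imposed below. We prove by induction over the cycles that
\begin{equation}\label{eq:inv}
\|x(t)-u_{\varepsilon_t}\|\le r\varepsilon_t,\qquad t\ge1.
\end{equation}
This implies $\|x(t)-\xs\|\le2r\varepsilon_t\le2rEe^{1/4}e^{-\beta\sqrt t}$, which proves the theorem.

By the choice of $r$, \eqref{eq:inv} holds at $t=1$. Suppose that it holds at $t=k^2$. Write $\varepsilon=\varepsilon_{k^2}$, $u=u_\varepsilon$, and $x_j=x(k^2+j)$.

\emph{Step 1: the short steps preserve~\eqref{eq:inv}.}
For $j<2k$ put $d_j=\|x_j-u\|$, $d_{j+1}=\|x_{j+1}-u\|$, and $s=\|x_{j+1}-x_j\|$. Apply~\eqref{eq:proj} and~\eqref{eq:desc}, replace $F(x_j)$ by $F(x_{j+1})$, and use~\eqref{eq:key} at $x_{j+1}$. This gives
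\begin{align*}
d_{j+1}^2&\le d_j^2-(1-\gamma L)s^2+2\gamma\varepsilon L_F\,s\,d_{j+1}-\gamma\varepsilon\nu(d_{j+1}^2-r_0^2\varepsilon^2)\\
&\le d_j^2+2\gamma^2\varepsilon^2L_F^2d_{j+1}^2-\gamma\varepsilon\nu(d_{j+1}^2-r_0^2\varepsilon^2)\\
&\le d_j^2-\tfrac12\gamma\varepsilon\nu(d_{j+1}^2-2r_0^2\varepsilon^2),
\end{align*}
where we used $\gamma L\le\frac12$ and $\varepsilon\le E$. Hence $d_{j+1}\le\max\{d_j,\sqrt2r_0\varepsilon\}$, and so $\|x_j-u\|\le r\varepsilon$ for all $j\le2k$.

\emph{Step 2: the short steps leave a residual of order $\varepsilon^2$.}
The constants in this step may depend on the model, $\gamma$, $E$, and $r$, but not on $\alpha$, $k$, or $j$. For $j\le2k$, the point $w_j=(x_j-\xs)/\varepsilon$ lies in $\cT$, and $\|w_j\|\le2r$ by Step~1. By~\eqref{eq:regP} and Lipschitz continuity of $F$,
\[
G_\varepsilon(x_j)=\varepsilon\nabla f(w_j)+O(\varepsilon^2).
\]
Nonexpansiveness of $\Pi_X$ and~\eqref{eq:regX} now give, for $j<2k$,
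\[
x_{j+1}=\Pi_X\bigl[\xs+\varepsilon(w_j-\gamma\nabla f(w_j))\bigr]+O(\varepsilon^2)=\xs+\varepsilon U(w_j)+O(\varepsilon^2).
\]
Thus $w_{j+1}=U(w_j)+O(\varepsilon)$. By Lemma~\ref{lem:limit},
\[
\dist(w_{j+1},Y^\star)\le q\dist(w_j,Y^\star)+O(\varepsilon),
\]
so $\dist(w_j,Y^\star)=O(q^j+\varepsilon)$. Since $q^{2k-1}\le e^{-\beta(k-1)}=\varepsilon/E$, we have $\dist(w_{2k-1},Y^\star)=O(\varepsilon)$. The second inequality of Lemma~\ref{lem:limit} then yields $\|x_{2k}-x_{2k-1}\|=O(\varepsilon^2)$. The vector
\[
\xi=\gamma^{-1}(x_{2k-1}-x_{2k})-G_\varepsilon(x_{2k-1})
\]
belongs to $\mathcal N_X(x_{2k})$, and for a constant $C_1>0$,
\begin{equation}\label{eq:res}
\|G_\varepsilon(x_{2k})+\xi\|\le(\gamma^{-1}+L+EL_F)\|x_{2k}-x_{2k-1}\|\le C_1\varepsilon^2 .
\end{equation}

\emph{Step 3: the long step.}
Write $x=x_{2k}$, $x^+=x_{2k+1}$, and $s=\|x^+-x\|$. By convexity of $\Phi$ and~\eqref{eq:key},
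\[
\ip{G_\varepsilon(x)}{x-u}\ge\tfrac{\varepsilon\nu}2(\|x-u\|^2-r_0^2\varepsilon^2).
\]
Since $\ip{\xi}{x^+-x}\le0$, \eqref{eq:res} gives $\ip{G_\varepsilon(x)}{x^+-x}\ge-C_1\varepsilon^2s$. Inserting both bounds into~\eqref{eq:proj} with $h=(\alpha/\varepsilon)G_\varepsilon(x)$, we obtain
\begin{align*}
\|x^+-u\|^2&\le(1-\alpha\nu)\|x-u\|^2+\alpha\nu r_0^2\varepsilon^2-s^2+2\alpha C_1\varepsilon s\\
&\le\bigl(1-\tfrac34\alpha\nu\bigr)r^2\varepsilon^2+\alpha^2C_1^2\varepsilon^2 .
\end{align*}
We now require $\alpha\le\nu r^2/(4C_1^2)$. Then $\|x^+-u\|\le(1-\alpha\nu/2)^{1/2}r\varepsilon\le(1-2\beta)r\varepsilon$. The next cycle uses $\varepsilon'=e^{-\beta}\varepsilon$, and Lemma~\ref{lem:path} gives
\[
\|x^+-u_{\varepsilon'}\|\le(1-2\beta)r\varepsilon+\beta\varepsilon\|\bar v\|\le(1-\beta)r\varepsilon\le r\varepsilon'.
\]
This is~\eqref{eq:inv} at $t=(k+1)^2$. The three restrictions on $\alpha$ hold with
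$\bar\alpha=\min\{1/\nu,\ (8/\nu)\log(1/q),\ \nu r^2/(4C_1^2)\}$.
\end{proof}

Combining Theorem~\ref{th:long} with Lemma~\ref{lem:central} gives the centralized result. The action sets may be unbounded, in which case the rate of~\cite{TLB} under Assumption~\ref{as:eb} is $O(t^{-2/3})$.

\begin{corollary}\label{cor:central}
Let Assumptions~\ref{as:convex}--\ref{as:reg} hold, let $0<\gamma\le1/(2L_P)$ and $0<E\le\mu/(4\gamma L_M^2)$, and let $a(1)\in\cA$. For all sufficiently small $\alpha>0$, Algorithm~\ref{alg:central} applied to $(\cA,P,M)$ satisfies $\|a(t)-\as\|^2=O(e^{-\alpha\mu\sqrt t/4})$.
\end{corollary}

\subsection{Sharpness of the Exponent}

For $\lambda\in[1,2]$, let $\Gamma_\lambda$ be the two-player game with $\cA=\R^2$, the quadratic profile, and
\[
J^1=\tfrac\lambda2(a^1)^2,\qquad J^2=\tfrac\lambda2(a^2+1)^2,\qquad g(a)=\sqrt\lambda\,[a^2,-a^2].
\]
These games satisfy Assumptions~\ref{as:convex}--\ref{as:reg} with $\mu=\kappa_B=1$ and $L_M=L_P=2$, and $\as=0$. Consider the iteration
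\begin{equation}\label{eq:general}
a(t+1)=a(t)-\gamma_tP(a(t))-\eta_tM(a(t)),\qquad t\ge1,
\end{equation}
which includes Algorithm~\ref{alg:central} and the centralized scheme of~\cite{TLB}.

\begin{theorem}\label{th:sharp}
Let $(\gamma_t)$ and $(\eta_t)$ be arbitrary real sequences. For almost every $\lambda\in[1,2]$ there are $b>0$ and $a(1)\in\{[1,0],[1,1]\}$ such that the iterates~\eqref{eq:general} for $\Gamma_\lambda$ satisfy $\|a(t)-\as\|\ge e^{-b\sqrt t}$ for infinitely many $t$.
\end{theorem}

\begin{proof}
Write $a(t)=[p_t,s_t]$ and $z_t=\gamma_t+\eta_t$. Then
\begin{equation}\label{eq:ps}
p_{t+1}=(1-\lambda\eta_t)p_t,\qquad s_{t+1}=(1-\lambda z_t)s_t-\lambda\eta_t .
\end{equation}
Suppose the claim fails. Then, for all $\lambda$ in a Borel set of positive measure, both trajectories are $O(e^{-b\sqrt t})$ for every $b>0$. The product $\prod_{\tau\le t}(1-\lambda\eta_\tau)$ equals $p_{t+1}$, and $\prod_{\tau\le t}(1-\lambda z_\tau)$ is the difference of the two values of $s_{t+1}$. Hence there are $B\ge1$ and a subset $Z$ of positive measure on which both products are at most $Be^{-\sqrt t}$ in absolute value for all $t$.

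There is $C_Z>0$ such that
\begin{equation}\label{eq:log}
\frac1{|Z|}\int_Z\log|1-\lambda z|\,d\lambda\ge\log(1+|z|)-C_Z\min\{|z|,1\},\qquad z\in\R .
\end{equation}
Indeed, for $|z|\le\frac14$ the integrand is at least $-4|z|$. For $|z|>\frac14$ it equals $\log|z|+\log|\lambda-1/z|$. In that case $\log|z|\ge\log(1+|z|)-\log5$, and the integral of the second term over $Z$ is at least $\int_{-1}^1\log|y|\,dy=-2$.

Put $m_\tau=\min\{|\eta_\tau|,1\}$ and $\ell_\tau=\log(1+|z_\tau|)$. Averaging the logarithms of the absolute values of the two products over $Z$ and using~\eqref{eq:log}, we get
\begin{equation}\label{eq:two}
C_Z\sum_{\tau\le t}m_\tau\ge\sqrt t-\log B,\qquad\sum_{\tau\le t}\ell_\tau\le C't,\qquad C'=C_Z+\log B .
\end{equation}
Now fix one $\lambda\in Z$ and any $b>0$. By~\eqref{eq:ps}, for all large $\tau$,
\[
m_\tau\le|s_{\tau+1}|+2(1+|z_\tau|)|s_\tau|\le e^{\ell_\tau-2b\sqrt\tau}.
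\]
So either $m_\tau\le e^{-b\sqrt\tau}$ or $\ell_\tau\ge b\sqrt\tau$. Since $m_\tau\le1$, in both cases $m_\tau\le e^{-b\sqrt\tau}+\ell_\tau/(b\sqrt\tau)$. Summation by parts and the second bound in~\eqref{eq:two} give $\sum_{\tau\le t}\ell_\tau/\sqrt\tau\le2C'\sqrt t$. Therefore
\[
\sum_{\tau\le t}m_\tau\le O(1)+\frac{2C'}b\sqrt t .
\]
For $b>2C'C_Z$, this contradicts the first bound in~\eqref{eq:two}.
\end{proof}

\subsection{Momentum under the Error Bound Alone}\label{sec:mom}

For models that need not be regular, we combine the accelerated splitting of~\cite{CLO} with operator extrapolation~\cite{KLL}. Acceleration has been paired with increasing penalties before, for games in~\cite{JLZ} and for consensus optimization in~\cite{LFYL}.

Let $T_0=\lceil64L_F/\nu\rceil$. Stage $k=0,1,\dots$ has length $T=T_k=2^kT_0$ and uses $\eta=16/(\nu T^2)$. It starts from $x_0=v_0=v_{-1}$, which is the last iterate $x_{T_{k-1}}$ of the previous stage, or the initial point $x(0)\in X$ if $k=0$. With $\Delta_s=F(v_s)-F(v_{s-1})$, it performs, for $s=1,\dots,T$,
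\begin{equation}\label{eq:mom}
\begin{aligned}
y_s&=\tfrac{s-1}{s+1}x_{s-1}+\tfrac2{s+1}v_{s-1},\\
v_s&=\Pi_X\bigl[v_{s-1}-\tfrac s{4L}\nabla\Phi(y_s)-\eta\bigl(sF(v_{s-1})+(s-1)\Delta_{s-1}\bigr)\bigr],\\
x_s&=\tfrac{s-1}{s+1}x_{s-1}+\tfrac2{s+1}v_s .
\end{aligned}
\end{equation}
Let $x(t)$ be the current point $x_s$ after $t$ iterations in total. The scheme does not use $\Lambda$.

\begin{theorem}\label{th:mom}
For every hierarchical model and all $t\ge1$, the scheme~\eqref{eq:mom} satisfies
\[
\|x(t)-\xs\|^2\le\frac{4096\,L\Lambda^2}{\nu^2t^2}+11\Bigl(\frac{T_0}t\Bigr)^3\|x(0)-\xs\|^2 .
\]
\end{theorem}

\begin{proof}
Fix a stage. Put $e(x)=\|x-\xs\|^2$, $\omega_s=s(s+1)/2$, and $\delta_s=\|v_s-v_{s-1}\|$. Then $\omega_sx_s=\omega_{s-1}x_{s-1}+sv_s$ and $\|x_s-y_s\|=2\delta_s/(s+1)$. The descent lemma at $y_s$, convexity, and $\Phi(\xs)=0$ give
\[
\omega_s\Phi(x_s)\le\omega_{s-1}\Phi(x_{s-1})+s\ip{\nabla\Phi(y_s)}{v_s-\xs}+L\delta_s^2 .
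\]
Divide by $4L$, bound the inner product by~\eqref{eq:proj}, write $F(v_{s-1})=F(v_s)-\Delta_s$, and sum over $s\le l$, where $l\le T$. The result is
\begin{align*}
\frac{\omega_l}{4L}\Phi(x_l)+\eta\sum_{s=1}^ls\ip{F(v_s)}{v_s-\xs}
&\le\tfrac12e(x_0)-\tfrac12e(v_l)-\tfrac14\sum_{s=1}^l\delta_s^2\\
&\quad+\eta l\ip{\Delta_l}{v_l-\xs}-\eta\sum_{s=2}^l(s-1)\ip{\Delta_{s-1}}{v_s-v_{s-1}} .
\end{align*}
Since $\eta TL_F\le\frac14$, the second line is at most
\[
\tfrac14\delta_l\|v_l-\xs\|+\tfrac14\sum_{s=2}^l\delta_{s-1}\delta_s\le\tfrac18e(v_l)+\tfrac14\sum_{s=1}^l\delta_s^2 .
\]
Since $x_l=\omega_l^{-1}\sum_{s\le l}sv_s$, Definition~\ref{def:model}(ii), Jensen's inequality, and Definition~\ref{def:model}(iii) give
\[
\sum_{s=1}^ls\ip{F(v_s)}{v_s-\xs}\ge\omega_l\bigl(\tfrac\nu2e(x_l)-\Lambda\sqrt{\Phi(x_l)}\bigr).
\]
Using $\frac1{4L}\Phi-\eta\Lambda\sqrt\Phi\ge-L\eta^2\Lambda^2$, we arrive at
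\[
\tfrac12\eta\nu\omega_l\,e(x_l)+\tfrac38e(v_l)\le\tfrac12e(x_0)+\omega_lL\eta^2\Lambda^2 .
\]
Put $B=L\Lambda^2/\nu^2$. Because $\eta\nu\omega_T\ge8$ and $\omega_l\le T^2$, it follows that
\[
e(x_T)\le\tfrac18e(x_0)+32B/T^2,\qquad e(v_l)\le\tfrac43e(x_0)+\tfrac{2048}3B/T^2 .
\]
By the first bound and induction, stage $k$ starts with $e(x_0)\le8^{-k}e(x(0))+256B/T_k^2$. By the second bound and convexity of $e$, all points $x_l$ of that stage satisfy
\[
e(x_l)\le\tfrac43(T_0/T_k)^3e(x(0))+1024B/T_k^2 .
\]
Finally, $t<2T_k$ during stage $k$.
\end{proof}

By Lemma~\ref{lem:central}, the centralized rate under Assumptions~\ref{as:convex}--\ref{as:Lip} is thus $O(1/t^2)$.

\section{Distributed Hierarchical Regularization Schemes}\label{sec:distr}

We adopt the information structure of~\cite{TLB}. Agent $i$ can evaluate $M^i$ and $P$ and project onto $\cA^i$. It holds an estimate $x_i=[x_i^1,\dots,x_i^N]\in\R^D$ of the joint action, whose block $x_i^i=R_ix_i$ is its own action. Here $R_i$ is the corresponding selection matrix. Write $x=[x_1,\dots,x_N]$ and $a(x)=[x_1^1,\dots,x_N^N]$.

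\begin{assumption}\label{as:graph}
The communication graph is undirected and connected. The matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, and $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
\end{assumption}

\begin{assumption}\label{as:box}
Each $\cA^i$ lies in a compact box $Q^i$ known to all agents. On $Q=\prod_iQ^i$, the mappings $M$ and $P$ are Lipschitz, with constants again denoted by $L_M\ge\mu$ and $L_P>0$.
\end{assumption}

Assumptions~\ref{as:convex}--\ref{as:eb}, \ref{as:graph}, and~\ref{as:box} are the hypotheses of \cite[Thm.~3]{TLB}. Let $\Omega^i$ be the box $Q$ with its $i$-th factor replaced by $\cA^i$, and let $\Omega=\prod_i\Omega^i$. The network enters through any constant $H$ such that
\begin{equation}\label{eq:H}
\sum_{j=1}^N(z_j-z_i)^2\le H\,z^\top(I-W)z,\qquad z\in\R^N,\ i\in[N].
\end{equation}
If $\bar z$ is the mean of $z$, the left side equals $\|z-\bar z\mathbf 1\|^2+N(z_i-\bar z)^2$. So one may always take $H=(N+1)/(1-\sigma)$, where $\sigma=\|W-\frac1N\mathbf 1\mathbf 1^\top\|<1$. Put $\cL=(I-W)\otimes I_D$, $\rho=HL_M^2/\mu$, $\xs=\mathbf 1\otimes\as$, and
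\begin{equation}\label{eq:lift}
\Phi(x)=\frac1{L_P}\sum_{i=1}^N\Psi(x_i)+\frac12\ip{\cL x}{x},\qquad
F(x)=\bigl[R_1^\top M^1(x_1),\dots,R_N^\top M^N(x_N)\bigr]+\rho\cL x .
\end{equation}
Adding a Laplacian term to obtain restricted strong monotonicity is a device from~\cite{TSN,Pavel}.

Algorithm~\ref{alg:distr} is Algorithm~\ref{alg:central} for $(\Omega,\nabla\Phi,F)$. As in~\cite{TLB}, each agent stores one vector in $\R^D$. In each round it sends this vector once, evaluates $P$ and $M^i$ once, and projects once. Apart from the stepsizes, the difference from~\cite{TLB} is that averaging is written as part of the gradient step instead of preceding it.

\begin{algorithm}[ht]
\caption{Distributed hierarchical regularization with long steps}\label{alg:distr}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Agent $i$ picks $x_i(1)\in\Omega^i$. All agents use~\eqref{eq:schedule} with $\beta=\alpha\mu/(24N)$.
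\For{$t=1,2,\dots$}
\State Agent $i$ receives the estimates of its neighbors and forms $z_i(t)=\sum_jw_{ij}x_j(t)$.
\State Agent $i$ sets
\[
x_i(t+1)=\Pi_{\Omega^i}\Bigl[x_i(t)-\gamma_t\Bigl((1+\rho\varepsilon_t)\bigl(x_i(t)-z_i(t)\bigr)+\tfrac1{L_P}P(x_i(t))+\varepsilon_tR_i^\top M^i(x_i(t))\Bigr)\Bigr].
\]
\EndFor
\end{algorithmic}
\end{algorithm}

The momentum scheme~\eqref{eq:mom} for~\eqref{eq:lift} also needs one exchange per iteration. The agents send their blocks of $v_{s-1}$, and they obtain their blocks of $\cL x_{s-1}$ and $\cL y_s$ from the linear recursions in~\eqref{eq:mom}.

\subsection{Convergence Analysis}

Let $\kappa=\kappa_\cA$, let $c_Q$ be as in~\eqref{eq:cB}, and let $G_g$ be a Lipschitz constant of $\|[g(\cdot)]_+\|$ on $Q$. The latter exists because $g$ is continuously differentiable. Put
\[
\Theta=L_P/c_Q+G_g^2H .
\]

\begin{lemma}\label{lem:lift}
Under Assumptions~\ref{as:convex}--\ref{as:eb}, \ref{as:graph}, and~\ref{as:box}, $(\Omega,\Phi,F,\xs)$ is a hierarchical model with
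\[
L=3,\qquad L_F=L_M+2\rho,\qquad\nu=\frac\mu{3N},\qquad\Lambda=2\kappa\|M(\as)\|\sqrt{\Theta/N}.
\]
It is regular if Assumption~\ref{as:reg} holds.
\end{lemma}

The proof is in the Appendix. We can now state the main result.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:convex}--\ref{as:eb}, \ref{as:graph}, and~\ref{as:box} hold, and take $L$, $L_F$, and $\nu$ from Lemma~\ref{lem:lift}.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:reg} holds, $0<\gamma\le1/6$, and $0<E\le\nu/(4\gamma L_F^2)$. There are $\bar\alpha,C>0$ such that, for all $\alpha\in(0,\bar\alpha]$ and $x(1)\in\Omega$, Algorithm~\ref{alg:distr} satisfies
\[
\|x(t)-\xs\|^2\le C\exp\Bigl(-\frac{\alpha\mu}{12N}\sqrt t\Bigr),\qquad t\ge1 .
\]
\item[(ii)] Without Assumption~\ref{as:reg}, the distributed momentum scheme satisfies, for an absolute constant $C_2$,
\[
\frac1N\|x(t)-\xs\|^2\le C_2\frac{\Theta\,\kappa^2\|M(\as)\|^2}{\mu^2t^2}+\frac{11}N\Bigl(\frac{T_0}t\Bigr)^3\|x(0)-\xs\|^2,\qquad t\ge1 .
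\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lift}, part (i) is Theorem~\ref{th:long} with $d_0\ge\operatorname{diam}\Omega$. Part (ii) is Theorem~\ref{th:mom}, since $L\Lambda^2/\nu^2=108N\Theta\kappa^2\|M(\as)\|^2/\mu^2$.
\end{proof}

\begin{remark}
The threshold $\bar\alpha$ depends on the local geometry at $\as$, and we have no formula for it in terms of $\mu$, $L_M$, $L_P$, and $\kappa$. However, $C$ does not depend on $\alpha$. Agents who plan $t$ rounds can therefore take $\alpha=1/\log t$. For all large $t$, the final squared error is then at most $C\exp(-\mu\sqrt t/(12N\log t))$, with no knowledge of $\bar\alpha$. Note also that a long step multiplies evaluation errors by $\alpha/\varepsilon_t$. Our analysis assumes exact evaluations.
\end{remark}

\subsection{A Lower Bound on the Number of Rounds}

We now show that the constants in Theorem~\ref{th:main}(ii) do not permit a better bound. Take the path $1,2,\dots,N$ with edge weights $1/3$. By the Cauchy--Schwarz inequality, \eqref{eq:H} holds with $H=3N^2/2$.

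Fix $n_{\rm p}\ge1$. In a \emph{projection-based method}, all agents know the graph, the costs, $g$, and $Q$. The set $\cA^i$ is accessible only to agent $i$, and only through $\Pi_{\cA^i}$. In each round, every agent first makes at most $n_{\rm p}$ projections and then sends arbitrary messages to its neighbors. Local computations are arbitrary but deterministic. After $t$ rounds, agent $i$ outputs an estimate $\hat a_i$ of $\as$.

The proof uses a chain of linear constraints as in~\cite{OX}, splits it between two distant agents as in~\cite{Scaman}, and hides it by a resisting oracle as in~\cite{WS}. A conic slack variable keeps the error bound constant independent of the length of the chain.

\begin{theorem}\label{th:lower}
Let $\mu,\bar M>0$, $\kappa\ge5$, and $t\ge N\kappa\max\{1,\bar M/\mu\}$. For every projection-based method there is a game on the path that satisfies the hypotheses of Theorem~\ref{th:main}(ii) with error bound constant $\kappa$ and
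\[
L_M=\mu,\quad L_P=G_g^2=2,\quad c_Q=\tfrac12,\quad\|M(\as)\|\le\bar M,\quad\|\as\|\le1,
\]
and for which, after $t$ rounds,
\[
\|\hat a_i-\as\|^2\ge\frac12\Bigl(\frac{N\kappa\bar M}{180\,\mu t}\Bigr)^2,\qquad i\in[N].
\]
\end{theorem}

\begin{proof}
Put $k_0=\lceil t/(N-1)\rceil$, $n=2k_0$, $\delta=5/\kappa$, and $r=\kappa\bar M/(30\mu n)$. Since $2t/N\le n\le6t/N$,
\begin{equation}\label{eq:r}
\frac{N\kappa\bar M}{180\,\mu t}\le r\le\frac1{60}\min\Bigl\{1,\frac{\bar M}\mu\Bigr\}.
\end{equation}

\emph{The game.}
Let $d=2n_{\rm p}t+N+n$, and let $u_1,\dots,u_n\in\R^d$ be orthonormal vectors to be chosen later. Define
\[
\ell_1(p)=\ip{u_1}{p}-r/\sqrt n,\qquad\ell_j(p)=\ip{u_j-u_{j-1}}{p}\quad(2\le j\le n).
\]
Let $\varphi_1(p)$ and $\varphi_N(p)$ be the norms of $(\ell_j(p))_{j\text{ odd}}$ and $(\ell_j(p))_{j\text{ even}}$, respectively. Both are convex and $\sqrt2$-Lipschitz. Set
\[
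\cA^i=\{[p,s]\in\R^{d+1}:\ \|p\|\le1,\ \varphi_i(p)\le\delta s\le3\},\qquad i\in\{1,N\},
\]
and $\cA^i=\{0\}$ for the other agents. Each $Q^i$ is the cube of half-width $3/\delta$ centered at $0$. Let $g(a)=[a^1-a^N,a^N-a^1]$ and use the quadratic profile, so that $\|[g(a)]_+\|=\|a^1-a^N\|$. The costs are $J^i=\frac\mu2\|a^i\|^2$, except that player~1, with action $[p,s]$, also pays $\bar Ms/2$.

\emph{The error bound.}
Let $a\in\cA$, $a^1=[p,s]$, and $\zeta=\|a^1-a^N\|$. Then $\varphi_N(p)\le\delta s+(\delta+\sqrt2)\zeta\le\delta s+3\zeta$, and also $\varphi_N(p)\le\sqrt2$. The point $[p,\max\{s,\varphi_N(p)/\delta\}]$ therefore lies in $\cA^1\cap\cA^N$. It is within $3\zeta/\delta$ of $a^1$ and within $4\zeta/\delta$ of $a^N$. Hence $\dist(a,S)\le5\zeta/\delta=\kappa\zeta$.

\emph{The equilibrium.}
Let $p^\star=(r/\sqrt n)\sum_ju_j$, and let $\as$ be the feasible point whose first and last blocks are $[p^\star,0]$. For $a\in S$ with $a^1=a^N=[p,s]$,
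\[
|\ip{u_j}{p}-r/\sqrt n|=\Bigl|\sum_{l\le j}\ell_l(p)\Bigr|\le\sqrt{2n}\,\delta s,
\]
so $|\ip{p^\star}{p-p^\star}|\le\sqrt2\,rn\delta s$. It follows that
\[
\ip{M(\as)}{a-\as}=2\mu\ip{p^\star}{p-p^\star}+\tfrac12\bar Ms\ge\bigl(\tfrac12-\tfrac{\sqrt2}3\bigr)\bar Ms\ge0 .
\]
Thus $\as$ is the v-GNE. By~\eqref{eq:r}, $\|\as\|=\sqrt2r\le1$ and $\|M(\as)\|\le\bar M/2+\sqrt2\mu r\le\bar M$.

\emph{Truncated sets.}
Let $i=1$ and $k$ be odd, or let $i=N$ and $k\ge0$ be even. Obtain $\cA^i_k\supseteq\cA^i$ by deleting from $\varphi_i$ all $\ell_j$ with $j>k$. This set depends only on $u_1,\dots,u_k$, and it is invariant under the reflection along each $u_j$ with $j>k$. Consider a query whose $p$-part is orthogonal to all these $u_j$. By the invariance, the same holds for its projection onto $\cA^i_k$. The deleted functions have indices $j\ge k+2$, so they vanish at this projection. Hence the projection lies in $\cA^i$ and equals the projection onto $\cA^i$.

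\emph{Choice of the vectors.}
Divide the rounds into $k_0$ consecutive epochs of at most $N-1$ rounds. Within an epoch, the answers given to one endpoint of the path cannot influence the queries of the other. In epoch $k$, call agent~1 active if $k$ is odd and agent~$N$ active if $k$ is even. Call the other endpoint passive. We simulate the epoch in three steps.
\begin{enumerate}
\item Run the passive agent, answering its queries with its set of index $k-1$.
\item Choose a unit vector $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to the $p$-parts of all queries generated so far.
\item Run the active agent, answering its queries with its set of index $k$.
\end{enumerate}
After the last epoch, choose $u_{k_0+1},\dots,u_n$ orthonormal and orthogonal to the earlier vectors, to the $p$-parts of all queries, and to the $p$-part of the first block of every output. The dimension $d$ is large enough for these choices.

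By the previous paragraph, every answer is the true projection for the resulting game. Each output has zero coordinates along $u_{k_0+1},\dots,u_n$, where $p^\star$ has the coordinates $r/\sqrt n$. So $\|\hat a_i-\as\|^2\ge r^2/2$, and~\eqref{eq:r} completes the proof.
\end{proof}

For these games $\Theta=4+3N^2$, so the leading term in Theorem~\ref{th:main}(ii) matches Theorem~\ref{th:lower} up to an absolute constant. The hard game and its dimension depend on $t$. The lower bound therefore concerns dimension-free guarantees, and it does not conflict with Theorem~\ref{th:main}(i).

\section{Conclusion}

The $O(1/t)$ guarantee for multiplier-free v-GNE seeking can be improved in two ways. For constraints with locally Lipschitz gradients and polyhedral or smooth local sets, rare long steps give the rate $\exp(-c\sqrt t)$ at no extra cost per round, and predetermined stepsizes cannot improve the exponent of the centralized iteration. Under the original hypotheses, momentum gives $O(1/t^2)$, which is the best dimension-free rate for deterministic projection-based methods.

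Our results are theoretical, and the practical choice of $\alpha$ remains to be studied. It is also open whether a scheme that stores a few more primal vectors, and sees the constraints only through $P$, can converge linearly under Assumption~\ref{as:reg}.

\appendix

\subsection{Proof of Lemma~\ref{lem:central}}
Properties (i) and (ii) of Definition~\ref{def:model} are immediate. Let $B$ be the closed ball around $\as$ of radius $2\|M(\as)\|/\mu$. Outside $B$, the left side of (iii) is nonnegative. Inside $B$, (iii) follows from~\eqref{eq:VIeb} and~\eqref{eq:cB} with $\Lambda=\kappa_B\|M(\as)\|/\sqrt{c_B}$.

In any hierarchical model $\nabla\Phi(\xs)=0$, so the left sides of~\eqref{eq:regX} and~\eqref{eq:regP} are at most $2\|v\|$ and $(L+\|K\|^2)\|x-\xs\|$. It therefore suffices to prove these estimates for $v$ near $0$ and $x$ near $\xs$.

Let $K_0$ have the rows $\nabla g_j(\as)^\top$ for which $g_j(\as)=0$, and put $K_0=0$ if there are none. For $a\in\R^D$ near $\as$, Assumption~\ref{as:reg} gives
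\begin{equation}\label{eq:Pexp}
P(a)=\sum_{j:\,g_j(\as)=0}[g_j(a)]_+\nabla g_j(a)=K_0^\top[K_0(a-\as)]_++O(\|a-\as\|^2),
\end{equation}
which is~\eqref{eq:regP}.

Property~\eqref{eq:regX} is preserved by Cartesian products, so we check it for one factor $A$ at a point $c\in A$. Suppose first that $A$ is a polyhedron or that $c$ is an interior point. Then $A$ coincides near $c$ with $c+\cT$, where $\cT$ is the polyhedral tangent cone. Hence $\Pi_A(c+v)=c+\Pi_\cT(v)$ for small $v$.

Otherwise $A=\{h\le0\}$ and $h(c)=0$. Since $\inf h<0$, we have $\nabla h(c)\ne0$. Put $e=\nabla h(c)/\|\nabla h(c)\|$ and $\cT=\{v:\ip{e}{v}\le0\}\supseteq A-c$. If $c+v\in A$, the left side of~\eqref{eq:regX} is zero. If not, $p=\Pi_A(c+v)-c$ satisfies $\|p\|\le\|v\|$ and $h(c+p)=0$, so $\ip{e}{p}=O(\|v\|^2)$. Moreover, $v-p$ is a nonnegative multiple of $\nabla h(c+p)$ of length $s\le\|v\|$, so $v-p=se+O(\|v\|^2)$. With $p'=p-\ip{e}{p}e$ we get $v=p'+se+O(\|v\|^2)$ and $\Pi_\cT(p'+se)=p'$. Hence $\Pi_\cT(v)=p+O(\|v\|^2)$.\qed

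\subsection{Proof of Lemma~\ref{lem:limit}}
For $x\in X$ and $s\in(0,1]$, \eqref{eq:regX} with $v=s(x-\xs)$ gives $s\dist(x-\xs,\cT)=O(s^2)$. Thus $X-\xs\subseteq\cT$.

Let $w\in\cT$ and $x_s=\Pi_X(\xs+sw)$. As $s\downarrow0$, \eqref{eq:regX} and~\eqref{eq:regP} give
\[
x_s=\xs+sw+O(s^2),\qquad\nabla\Phi(x_s)=sK^\top[Kw]_++O(s^2).
\]
Each map $w\mapsto\nabla\Phi(x_s)/s$ is $L$-Lipschitz, so $\nabla f$ is $L$-Lipschitz on $\cT$. By convexity,
\[
\Phi(x_s)\le\ip{\nabla\Phi(x_s)}{x_s-\xs}=s^2\|[Kw]_+\|^2+O(s^3).
\]
Apply Definition~\ref{def:model}(iii) at $x_s$, divide by $s$, and let $s\downarrow0$. This gives $\ip{\Fs}{w}\ge-\Lambda\|[Kw]_+\|$, and so $f\ge-\Lambda^2/2$ on $\cT$. The limit problem is equivalent to minimizing $\frac12\|y\|^2+\ip{\Fs}{w}$ subject to $y\ge Kw$ and $w\in\cT$. A quadratic function that is bounded below on a nonempty polyhedron attains its infimum there~\cite{FW}. Hence $Y^\star\ne\emptyset$.

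The rest is the error bound argument of Luo and Tseng~\cite{LT}. For $w\in\cT$, apply~\eqref{eq:proj} and~\eqref{eq:desc} on $\cT$ with $u=\Pi_{Y^\star}(w)$. Since $\gamma L\le\frac12$ and $f(U(w))\ge f(u)$,
\begin{equation}\label{eq:fejer}
\dist(U(w),Y^\star)^2\le\dist(w,Y^\star)^2-\tfrac12\|U(w)-w\|^2 .
\end{equation}
This proves the second inequality of the lemma.

The map $\Xi(w)=w-U(w)$ is piecewise affine on $\R^n$, and its zero set is $Y^\star$. For a piecewise affine map with a nonempty zero set, Robinson's theorem on polyhedral multifunctions~\cite{Robinson} provides $c,\delta>0$ such that $\dist(w,\Xi^{-1}(0))\le c\|\Xi(w)\|$ whenever $\|\Xi(w)\|\le\delta$. Since $\dist(\cdot,Y^\star)$ is bounded on the ball $\|w\|\le r$, the same inequality holds on the whole ball with some constant $c_r\ge1$. Then~\eqref{eq:fejer} gives the first inequality with $q=(1-1/(2c_r^2))^{1/2}$.\qed

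\subsection{Proof of Lemma~\ref{lem:lift}}
We have $0\preceq\cL\preceq2I$, $\cL\xs=0$, and $\Omega\subseteq Q^N$. This gives property (i) of Definition~\ref{def:model} with $L=3$, and the Lipschitz constant $L_F$.

Let $x\in\Omega$, $a=a(x)\in\cA$, and $\zeta=\|x-\mathbf 1\otimes a\|$. Applying~\eqref{eq:H} to each coordinate gives $\zeta^2\le H\ip{\cL x}{x}$. Also $\sum_i\|M^i(x_i)-M^i(a)\|^2\le L_M^2\zeta^2$. Therefore
\[
\ip{F(x)-\Fs}{x-\xs}\ge\mu\|a-\as\|^2-L_M\zeta\|a-\as\|+\frac{L_M^2}\mu\zeta^2\ge\frac\mu2\bigl(\|a-\as\|^2+\zeta^2\bigr).
\]
By the Cauchy--Schwarz inequality,
\[
\|x-\xs\|^2\le(\sqrt N\|a-\as\|+\zeta)^2\le(N+1)(\|a-\as\|^2+\zeta^2).
\]
Since $2(N+1)\le3N$, property (ii) holds with $\nu=\mu/(3N)$.

For each $i$ we have $\|[g(a)]_+\|\le\|[g(x_i)]_+\|+G_g\|x_i-a\|$. Squaring, summing, and using~\eqref{eq:cB}, we get
\[
N\|[g(a)]_+\|^2\le\frac2{c_Q}\sum_{i=1}^N\Psi(x_i)+2G_g^2H\ip{\cL x}{x}\le4\Theta\,\Phi(x).
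\]
Since $\ip{\Fs}{x-\xs}=\ip{M(\as)}{a-\as}$, property (iii) follows from~\eqref{eq:VIeb}.

Now let Assumption~\ref{as:reg} hold. The set $\Omega$ is a product of boxes and of the sets $\cA^i$, so~\eqref{eq:regX} holds by the proof of Lemma~\ref{lem:central}. Let $K$ be the matrix obtained by stacking $L_P^{-1/2}(I_N\otimes K_0)$, $\cL^{1/2}$, and $-\cL^{1/2}$. Since
\[
\cL v=\cL^{1/2}[\cL^{1/2}v]_+-\cL^{1/2}[-\cL^{1/2}v]_+,
\]
the expansion~\eqref{eq:Pexp} gives~\eqref{eq:regP} near $\xs$. As noted in the proof of Lemma~\ref{lem:central}, this is sufficient.\qed

\end{document}
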